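# The Price of Reusing Training Data in Post-hoc Uncertainty Quantification with Bi-Lipschitz Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as NUQ estimate uncertainty from embeddings of the same data on which the network was trained, and use a bi-Lipschitz constraint to keep these embeddings faithful. We determine what this constraint can guarantee. Consider binary labels with a Lipschitz class probability, and a design density bounded above and below on a cube in dimension $d\ge3$. Let an $L$-bi-Lipschitz embedding into $\mathbb R^d$ be chosen, in the worst case, after seeing the $N$ training points. For fixed $\gamma>0$ and $1\le L\le N^{1/(2d)-\gamma}$, the minimax mean absolute error of estimating the class probability from the embedded data alone has order
$$N^{-1/(d+2)}+\sqrt{L^2-1}\;N^{-1/(2d)}.$$
Thus, for fixed $L>1$, the $N$ reused points are worth about $N^{1/2+1/d}$ fresh ones. The lower bound uses a near-identity map that turns the training set, up to total variation $1/N$, into an i.i.d. sample from a different distribution. For fixed $L>1$ we also obtain the minimax rate of classification with a reject option.

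## 1 Introduction

A cheap way to attach uncertainty to a trained classifier is to fit a second estimator, which we call a *head*, to its hidden representations. The NUQ method of Kotelevskii et al. [1] gives this practice a statistical basis. It treats the pointwise Bayes risk as *aleatoric* uncertainty and bounds *epistemic* uncertainty through the error of a Nadaraya–Watson estimate. Its authors prove that the associated abstention rule is consistent, and leave its rate of convergence open.

That analysis treats the features as an i.i.d. sample. In the experiments of [1], however, the features come from a network that has already seen the same labels. Such a network can place the training points in a way that is not representative of new ones. The safeguard adopted in [1], following [2, 3], is spectral normalization, which aims to make the embedding bi-Lipschitz.

One might expect this safeguard to be enough, at least with a carefully designed head. A bi-Lipschitz map cannot pull apart two nearby points with opposite labels. If it nevertheless exploits the labels, it might leave local patterns in the embedded sample, which a head could detect and correct for.

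We show that it need not leave any. An embedding arbitrarily close to the identity can overfit while the embedded sample is statistically indistinguishable from an honest one. This limits every head, including heads that use cross-validation or other diagnostics on the embedded data.

Our **contributions** are as follows. The rates are for binary classification in dimension $d\ge 3$, in the model of Section 2.1.

1. We find the minimax rate over all heads, with the sharp dependence on the bi-Lipschitz constant for $1\le L\le N^{1/(2d)-\gamma}$. For $L$ bounded away from one, higher smoothness of the class probability does not improve it; see Section 2.
2. We construct a data-dependent near-identity map that changes the law of the entire labelled sample into a different product law, up to total variation $1/N$; see Section 3.
3. For fixed $L>1$, we show that $N^{-1/(2d)}$ is both the minimax excess risk of abstention and the order of the smallest margin at which a prediction can be certified; see Section 4.

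Technical proofs are in the Supplementary Material (SM).

## 2 Uncertainty Quantification on a Trained Embedding

### 2.1 Classification with a Learned Embedding

Let $\Omega=[-1/2,1/2]^d$. Let $\mathcal P$ be the set of laws of $(X,Y)\in\Omega\times\{0,1\}$ for which $X$ has a density $1/2\le p\le2$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$ is 1-Lipschitz. We write $P_\eta$ for the law with uniform $X$ and class probability $\eta$. The training set $\mathcal D=((X_i,Y_i))_{i=1}^N$ is i.i.d., and
$$\ell=N^{-1/d}$$
is the typical distance between neighbouring points.

An *$L$-trainer* is a measurable rule that assigns to $\mathcal D$ a map $\varphi=\varphi_{\mathcal D}\colon\Omega\to\mathbb R^d$ with
$$L^{-1}|x-x'|\le|\varphi(x)-\varphi(x')|\le L|x-x'|.$$
A *head* is a measurable function of the embedded sample $\varphi(\mathcal D)=((\varphi(X_i),Y_i))_{i=1}^N$ and the embedded query $\varphi(x)$. It may depend on $N$ and $L$. NUQ, including its cross-validated bandwidth, is a head in this sense.

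Throughout, $c$ and $C$ are positive constants that depend only on the parameters declared fixed.

### 2.2 Minimax Risk and Its Rate

In [1], the aleatoric uncertainty is $\mathcal R^*(x)=\min\{\eta(x),1-\eta(x)\}$, and the epistemic term approximates $2\mathbb E|\hat\eta(x)-\eta(x)|$. We therefore study
$$\mathcal E_N(L)=\inf_{\text{heads }\hat\eta}\ \sup_{P\in\mathcal P}\ \sup_{L\text{-trainers}}\ \mathbb E\,|\hat\eta(X)-\eta(X)|,$$
where $X$ is an independent test point, which the trainer does not see.

**Theorem 2.1.** *Fix $d\ge3$ and $\gamma>0$. For all large $N$ and all $1\le L\le N^{1/(2d)-\gamma}$,*
$$c\,\delta_N(L)\le\mathcal E_N(L)\le C\,\delta_N(L),\qquad \delta_N(L)=N^{-1/(d+2)}+\sqrt{L^2-1}\;N^{-1/(2d)}.$$
*The same bounds hold for estimating $\mathcal R^*$.*

For bounded $L$, the rate is attained by a Nadaraya–Watson head,
$$\hat\eta(x)=\frac{\sum_iY_i\,w(X_i)}{\sum_iw(X_i)},\qquad w(u)=\Bigl(1-\frac{|\varphi(u)-\varphi(x)|}{h}\Bigr)_+,\qquad h=\delta_N(L), \tag{1}$$
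with the convention $0/0=1/2$. In this range, no other type of head improves on kernel smoothing in order. For large $L$ we use least squares over Lipschitz functions.

If $L$ is fixed and the embedding is independent of $\mathcal D$, the rate is $N^{-1/(d+2)}$. With reuse it is $N^{-1/(2d)}$ for every fixed $L>1$, which is the error obtained from $N^{1/2+1/d}$ independent points. Reuse costs only a constant factor exactly when
$$L-1=O\bigl(N^{-(d-2)/(d(d+2))}\bigr).$$

The analysis in [1] assumes that $\eta$ has a bounded Hessian. Assumptions of this kind do not remove the loss.

**Theorem 2.2.** *Fix $d\ge3$, $\gamma>0$, $L_0>1$ and an integer $q\ge1$. For all large $N$ and all $L_0\le L\le N^{1/(2d)-\gamma}$, every head has error at least $cLN^{-1/(2d)}$ for some $L$-trainer and some $P_\eta\in\mathcal P$ with*
$$\|\eta-(3/4+x_2/4)\|_{C^q(\Omega)}\le CN^{-\gamma}.$$

The lower bounds also hold for embeddings into any $\mathbb R^{d'}$ with $d'\ge d$, by padding with zeros. The least-squares upper bound does not depend on $d'$. Hence Theorem 2.1 extends to wider embeddings when $L$ is bounded away from one.

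## 3 Detailed Description of the Construction

The following theorem is the source of the lower bounds. Informally, a bi-Lipschitz trainer can move the two classes through each other by a fixed fraction of the interpoint distance, without disturbing their independence.

**Theorem 3.1.** *Fix $d\ge2$, $\gamma>0$ and $b\in(0,1/2)$. There is $c_0\in(0,1]$ such that the following holds for all large $N$. Let $0<\varepsilon\le1/2$ and $r\ge N^\gamma\ell$. Let $F$ be a smooth vector field supported in the ball $B(0,1/3)$, with*
$$\|\nabla^jF\|_\infty\le c_0\,\varepsilon\,\ell\,r^{-j},\qquad j=0,1,2. \tag{2}$$
*Let $\eta$ be smooth and 1-Lipschitz, and suppose that $\eta$ and $\eta'=\eta+\operatorname{div}F$ take values in $[b,1-b]$.*

*Then there is a trainer whose output $\Phi$ is always a diffeomorphism of $\Omega$ satisfying*
$$\Phi(0)=0,\qquad \operatorname{Lip}(\Phi-\mathrm{id})\le\varepsilon,\qquad\|\Phi-\mathrm{id}\|_\infty\le\varepsilon\ell,$$
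*and such that, for $\mathcal D\sim P_\eta^N$, the law of $\Phi(\mathcal D)$ is within total variation $1/N$ of $P_{\eta'}^N$.*

The map $\Phi$ is the identity plus a contraction. This is the property that spectral normalization is used to enforce in a residual block [2].

We move one class at a time and keep the other class fixed. The map applied to a class is built from the positions of the *other* class. Conditionally on those positions it is deterministic, so it sends an i.i.d. sample to an i.i.d. sample. This requires the following transport result.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, one can assign to each finite $Z\subset\Omega$ a diffeomorphism $\psi_Z$ of $\Omega$ that fixes every point of $Z$ and satisfies*
$$\operatorname{Lip}(\psi_Z-\mathrm{id})\le\varepsilon/3,\qquad\|\psi_Z-\mathrm{id}\|_\infty\le\varepsilon\ell/2.$$
*If $Z$ consists of the origin and at most $N$ independent points with densities at most $1/b$, then with probability at least $1-1/(2N)$ the map $\psi_Z$ pushes $\eta\,dx$ exactly to $\eta'\,dx$.*

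The difficulty is that $Z$ contains dense clusters and very close pairs, while the Lipschitz constant must not grow with $N$. In SM, Section A, we use first-passage percolation to route the mass around the clusters.

The proposition also applies to the triple $(1-\eta,\,1-\eta',\,-F)$. Denote the resulting maps by $\tilde\psi_Z$.

> **Algorithm 1: The trainer of Theorem 3.1.**
> **Input:** the points $U$ with label 1 and the points $V$ with label 0.
> 1. Set $\psi=\psi_{\{0\}\cup V}$ and $U'=\psi(U)$.
> 2. Set $\tilde\psi=\tilde\psi_{\{0\}\cup U'}$ and $V'=\tilde\psi(V)$.
>
> **Output:** $\Phi=\tilde\psi\circ\psi$.

*Proof of Theorem 3.1.* The deterministic bounds follow from the proposition, since $(1+\varepsilon/3)^2-1\le\varepsilon$. Because $\psi$ fixes $V$ and $\tilde\psi$ fixes $U'$, we have $\Phi(U)=U'$ and $\Phi(V)=V'$.

As $\int\operatorname{div}F=0$, the laws $P_\eta$ and $P_{\eta'}$ give label 1 the same probability $\pi\in[b,1-b]$. We may thus condition on the labels. Then $U$ and $V$ are independent i.i.d. samples with densities $\eta/\pi$ and $(1-\eta)/(1-\pi)$. These densities, and their counterparts for $\eta'$, are at most $1/b$.

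Outside an event of probability at most $1/(2N)$, determined by $V$, the conditional law of $U'$ given $V$ is i.i.d. with density $\eta'/\pi$. So the law of $(U',V)$ is within $1/(2N)$ of that of independent i.i.d. samples from $\eta'/\pi$ and $(1-\eta)/(1-\pi)$.

Apply step 2 to this product law. By the same argument, the result is within $1/(2N)$ of independent i.i.d. samples from $\eta'/\pi$ and $(1-\eta')/(1-\pi)$. Measurable maps do not increase total variation, so the triangle inequality completes the proof. ∎

## 4 Limits of Classification with a Reject Option

In Chow's formulation [4], an error costs 1 and a rejection costs $\lambda$. Let $\mathcal R_\lambda(x)$ be the conditional cost of the chosen action. Its smallest possible value is $\mathcal R^*_\lambda(x)=\min\{\mathcal R^*(x),\lambda\}$.

NUQ decides by testing the hypothesis $\mathcal R^*(x)>\lambda$, and accepts the prediction only if the data refute it. We say that a head has *level $\beta$* if it accepts with probability at most $\beta$ whenever $\mathcal R^*(x)>\lambda$, for all $P\in\mathcal P$, all $L$-trainers and all $x\in\Omega$.

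**Theorem 4.1.** *Fix $d\ge3$, $L>1$ and $\lambda,\beta\in(0,1/2)$. For all large $N$:*

*(a) The minimax pointwise excess risk satisfies*
$$cN^{-1/(2d)}\le\inf_{\text{heads}}\ \sup_{P\in\mathcal P,\ L\text{-trainers},\ x\in\Omega}\bigl\{\mathbb E\mathcal R_\lambda(x)-\mathcal R_\lambda^*(x)\bigr\}\le CN^{-1/(2d)}.$$

*(b) Some head of level $\beta$ accepts with probability at least $1-\beta$ whenever $\mathcal R^*(x)\le\lambda-CN^{-1/(2d)}$.*

*(c) Suppose that the embedding is the identity, $X$ is uniform, and $\eta\equiv1-\lambda+cN^{-1/(2d)}$. Then every head of level $\beta$ accepts at $x=0$ with probability at most $\beta+1/N$.*

By (c), a valid head pays for possible overfitting even when none has occurred. For comparison, the standard error on which NUQ bases its margin has order $(Nh^d)^{-1/2}$. At the bandwidth in (1) this is $N^{-1/4}$, polynomially smaller than the necessary margin.

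## 5 Related Work

Bi-Lipschitz features for single-model uncertainty were advocated in [2, 3]. The testing approach of [1] was extended to regression in [5], and frequentist bounds for Nadaraya–Watson classifiers were recently given in [6]. Rates for nearest neighbours on a fixed feature map are proved in [7]. Hui, Belkin and Nakkiran [8] show empirically that training and test embeddings can behave differently. We know of no earlier minimax lower bound for heads on a bi-Lipschitz embedding trained on the same sample.

The exponent $1/(2d)$ is familiar from empirical risk minimization over large classes, as studied by Birgé and Massart [9]. There it describes a particular estimator, and other estimators do better. Here it is the minimax exponent. Our upper bounds use standard tools: Lipschitz learning [10], chaining [11], Wasserstein convergence [12], and an elementary case of John's rigidity theorem [13].

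The closest lower bounds are those of Chao and Dobriban [14] for Wasserstein contamination, where enlarged bandwidths are also optimal. Their adversary may move each observation separately. Such moves can separate nearly coincident points, so they need not come from a bi-Lipschitz map. Theorem 3.1 overcomes this obstacle. Bogdanov, Rosen and Vafa [15] construct statistically undetectable backdoors, where the hidden object is a collision planted in the network's weights. Minimum-distortion matching of random point sets is studied in [16]; in our problem only the law of the target set is prescribed.

The proof of Proposition 3.2 combines Moser's flow [17], path counting from first-passage percolation [18], and McShane's extension formula [19]. The idea of carrying a macroscopic flux along percolation paths is known from wireless networks [20].

## 6 Conclusions

In the model studied here, a fixed bi-Lipschitz constraint permits consistent uncertainty estimation from reused data. For $d\ge3$ it does not preserve the usual rate, and no processing of the embedded training set restores that rate. An improvement needs more information, such as held-out data or raw inputs, or further assumptions on the trainer or the distribution.

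The results are worst-case, and their constants depend on $d$. We do not claim that gradient descent finds the maps of Section 3. Determining which training procedures avoid this loss is a natural next question.

# Supplementary Material

## A Transport That Fixes a Random Set

Write $\|g\|_*=\|g\|_\infty+\|\nabla g\|_\infty$. Given a finite $Z\subset\mathbb R^d$, call a site $v\in\mathbb Z^d$ *blocked* if $|v-z|_\infty\le1$ for some $z\in Z$. A nearest-neighbour edge has cost 0 if both of its ends are blocked, and cost 1 otherwise. For an integer $k\ge1$, call $Z$ *$k$-porous* if:

- **(P1)** every self-avoiding lattice path with $n\ge k$ edges has cost at least $n/2$;
- **(P2)** every closed ball of radius 2 centred at a point of $Z$ contains at most $k$ points of $Z$.

*Proof of Proposition 3.2.* Let $K=K(d)\ge2$ be the constant of Lemma A.2 below. Put $\sigma=\gamma/\log K$ and $k=\lfloor\sigma\log N\rfloor$, so that $K^k\le N^\gamma$. Take $a\in(0,1]$ from Lemma A.1.

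If $Z/(a\ell)$ is not $k$-porous, set $\psi_Z=\mathrm{id}$. For the random sets in the proposition, this has probability at most $1/(2N)$.

Otherwise, consider the rescaled field $\bar F(y)=F(a\ell y)/(a\ell)$. By (2),
$$\|\bar F\|_\infty\le c_0\varepsilon/a,\qquad \|\nabla\bar F\|_\infty+\|\nabla^2\bar F\|_\infty\le2c_0\varepsilon N^{-\gamma}.$$
Lemma A.2, applied to $\bar F$ and $Z/(a\ell)$, gives a field $\bar G$ with $\|\bar G\|_*\le(K/a+2)c_0\varepsilon$. Then $G(x)=a\ell\,\bar G(x/(a\ell))$ satisfies
$$\operatorname{div}G=\operatorname{div}F,\qquad G|_Z=0,\qquad\|G\|_\infty\le Cc_0\varepsilon\ell,\qquad\|\nabla G\|_\infty\le Cc_0\varepsilon.$$
Here and below $C$ does not depend on $c_0$. The support of $G$ lies within distance $ka\ell=o(1)$ of $B(0,1/3)$, hence in the interior of $\Omega$.

For $t\in[0,1]$ put $\eta_t=\eta+t\operatorname{div}F$ and $v_t=-G/\eta_t$. Then
$$\partial_t\eta_t+\operatorname{div}(\eta_tv_t)=0.$$
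Let $\psi_Z$ be the time-one flow of $v_t$. It is a diffeomorphism of $\Omega$ that fixes $Z$. By the continuity equation, it pushes $\eta\,dx$ to $\eta'\,dx$.

We have $\eta_t\ge b$ and $\|\nabla\eta_t\|_\infty\le1+C\ell r^{-2}\le C/\ell$. Therefore $\|v_t\|_\infty\le Cc_0\varepsilon\ell$ and $\|\nabla v_t\|_\infty\le Cc_0\varepsilon$. Integration in time and Grönwall's inequality give
$$\|\psi_Z-\mathrm{id}\|_\infty\le Cc_0\varepsilon\ell,\qquad\|\nabla\psi_Z-I\|_\infty\le e^{Cc_0\varepsilon}-1.$$
Since $\Omega$ is convex, a small $c_0$ gives the required bounds. All choices are explicit once the points of $Z$ are ordered, so the construction is measurable. ∎

**Lemma A.1.** *For every $\sigma>0$ there is $a=a(d,b,\sigma)\in(0,1]$ with the following property. Let $Z$ consist of the origin and at most $N$ independent points of $\Omega$ with densities at most $1/b$. For large $N$, the set $Z/(a\ell)$ is $\lfloor\sigma\log N\rfloor$-porous with probability at least $1-1/(2N)$.*

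*Proof.* Put $k=\lfloor\sigma\log N\rfloor$ and $\mu=a^d/b$. The rescaled points lie in a cube of volume $Na^{-d}$ and have densities at most $\mu/N$. By a union bound over subsets, a fixed set of volume $V$ contains at least $j$ random points with probability at most $(e\mu V/j)^j$, provided $e\mu V\le j$.

Suppose that a path with $n\ge k$ edges violates (P1). Then it has more than $n/2$ blocked vertices. Each point blocks at most $3^d$ sites. Discounting the origin, for large $N$ at least $n/(4\cdot3^d)$ random points lie in the union of the cubes $v+[-1,1]^d$ along the path. This union has volume at most $2^d(n+1)$. For a given path and small $\mu$, the probability is thus at most $(C_d\mu)^{n/(4\cdot3^d)}$.

Such a path must have a vertex within sup-distance 1 of the cube. There are at most $C_dNa^{-d}(n+1)(2d)^n\le C_dNa^{-d}(4d)^n$ candidates. Choose $a$ so small that
$$4d\,(C_d\mu)^{1/(4\cdot3^d)}\le\min\{1/2,\,e^{-3/\sigma}\}.$$
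Summing over $n\ge k$ shows that (P1) fails with probability $O(N^{-2})$.

If (P2) fails, some point has at least $k-1$ other random points within distance 2. Conditioning on that point bounds the probability by $(N+1)(C_d\mu)^{k-1}$. This is also $O(N^{-2})$ for small $a$. ∎

**Lemma A.2.** *There is $K=K(d)\ge2$ with the following property. Let $Z$ be $k$-porous and let $F$ be a smooth compactly supported vector field on $\mathbb R^d$, $d\ge2$. There is a smooth field $G$, supported within distance $k$ of $\operatorname{supp}F$, such that $\operatorname{div}G=\operatorname{div}F$, $G|_Z=0$, and*
$$\|G\|_*\le K\|F\|_\infty+K^k\bigl(\|\nabla F\|_\infty+\|\nabla^2F\|_\infty\bigr).$$

The coefficient of $\|F\|_\infty$ does not depend on $k$. This is why the lower bounds lose no logarithmic factor.

*Proof.* Treating the components separately and permuting coordinates, we may assume $F=F_1e_1$.

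**Step 1: a function with gradient $e_2$ on $Z$.** Let $\rho(v,v')$ be the least cost of a lattice path from $v$ to $v'$. An optimal path can be taken self-avoiding, so (P1) gives $2\rho(v,v')\ge|v-v'|_1-k$. Define
$$H_v=\inf_{v'\in\mathbb Z^d}\{v'_2+2\rho(v,v')\}.$$
Then $v_2-k\le H_v\le v_2$. By the triangle inequality, $H_v$ changes by at most 2 along any edge, and does not change along an edge of cost 0.

Take a smooth $\zeta\ge0$, compactly supported in $(-1,1)^d$, with $\sum_v\zeta(x-v)=1$. Set
$$u(x)=x_2-\sum_vH_v\,\zeta(x-v).$$
Then $\|u\|_\infty\le k+1$. Near any point, the contributing values $H_v$ differ by at most $C_d$, so $\|\nabla u\|_*\le C_d$.

Near $z\in Z$, only sites with $|v-z|_\infty<1$ contribute. They form a box of blocked sites, on which $H_v$ is constant. Hence $\nabla u=e_2$ on $Z$.

**Step 2: interpolation by a gradient.** Let $g$ be a smooth compactly supported vector field. We construct a smooth function $W$, supported within distance $k$ of $\operatorname{supp}g$, such that
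$$\nabla W=g\ \text{ on }Z,\qquad\|\nabla W\|_*\le C_d^k\|g\|_*.$$

By (P2), greedy colouring splits $Z$ into sets $Z_1,\dots,Z_k$, each with pairwise distances greater than 2. Put $Z_{<j}=\bigcup_{i<j}Z_i$ and $g_0=g$. Suppose that $g_{j-1}$ vanishes on $Z_{<j}$. For $z\in Z_j$ let $s_z=\min\{1,\operatorname{dist}(z,Z_{<j})\}>0$, so that
$$|g_{j-1}(z)|\le s_z\|g_{j-1}\|_*.$$
Fix a smooth $\omega$, compactly supported in the open unit ball, with $\omega(0)=1$. Define
$$W_j(x)=\sum_{z\in Z_j}\langle g_{j-1}(z),x-z\rangle\,\omega\Bigl(\frac{x-z}{s_z}\Bigr),\qquad g_j=g_{j-1}-\nabla W_j.$$
The summands have disjoint supports that avoid $Z_{<j}$, and $\nabla W_j=g_{j-1}$ on $Z_j$. Thus $g_j$ vanishes on $Z_{<j}\cup Z_j$. Moreover,
$$\|\nabla W_j\|_*\le C_d\max_{z\in Z_j}\frac{|g_{j-1}(z)|}{s_z}\le C_d\|g_{j-1}\|_*.$$
Each stage multiplies the norm by at most a constant and enlarges the support by at most 1. So $W=\sum_jW_j$ has the stated properties.

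**Step 3: the field.** Apply Step 2 to $g=u\nabla F_1$, and put $\Psi=F_1u-W$. On $Z$ we have $\nabla\Psi=F_1e_2$. Therefore
$$G=(F_1-\partial_2\Psi)\,e_1+(\partial_1\Psi)\,e_2$$
vanishes on $Z$ and has divergence $\partial_1F_1$. By Step 1,
$$\|g\|_*\le C_d(k+1)\bigl(\|\nabla F\|_\infty+\|\nabla^2F\|_\infty\bigr),\qquad\|F_1\nabla u\|_*\le C_d\|F\|_*.$$
Since $\nabla\Psi=F_1\nabla u+g-\nabla W$, the bound follows for a large enough $K$. ∎

## B Lower Bounds

Fix a smooth radial function $0\le\chi\le1$ that equals 1 on $B(0,1/4)$ and is supported in $B(0,1/3)$.

### B.1 Two Indistinguishable Scenarios

Let $\eta,\eta',\Phi$ be as in Theorem 3.1. Let $T$ be a volume-preserving diffeomorphism of $\Omega$, and let $\Lambda$ be an invertible linear map. Compare:

- **Scenario A:** the data come from $P_{\eta'\circ T}$, and the embedding is $\Lambda T$.
- **Scenario B:** the data come from $P_\eta$, and the embedding is $\Lambda\Phi$.

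In A, the pair $(TX,Y)$ has law $P_{\eta'}$. Hence the laws $Q_A,Q_B$ of the embedded sample $S$ are within total variation $1/N$.

Write $g(S,z)$ for the output of a head at the embedded query $\Lambda z$. Its errors in the two scenarios satisfy
$$e_A=\mathbb E_{Q_A}\int_\Omega|g(S,z)-\eta'(z)|\,dz,\qquad e_B\ge2^{-d}\,\mathbb E_{Q_B}\int_\Omega|g(S,z)-\eta(z)|\,dz-\ell.$$
For the second bound, use $|\eta(\Phi x)-\eta(x)|\le\ell$, substitute $z=\Phi x$, and note that $|\det\nabla\Phi|\le2^d$.

The measure $\min(Q_A,Q_B)$ has mass at least $1-1/N$. Integrating the triangle inequality against it gives
$$e_A+2^d(e_B+\ell)\ge(1-1/N)\int|\operatorname{div}F|. \tag{3}$$

### B.2 Small Distortion

We prove the lower bound of Theorem 2.1 for $1\le L\le2$.

The identity is an admissible embedding, so the classical bound $\mathcal E_N(L)\ge cN^{-1/(d+2)}$ applies. It follows from Assouad's lemma [21], using disjoint bumps of height and width of order $N^{-1/(d+2)}$ around the constant $3/4$.

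Put $\varepsilon=1-1/L$ and $r=\sqrt{\varepsilon\ell}$. Since $L^2-1\le6\varepsilon$, it remains to show $\mathcal E_N(L)\ge cr$ when
$$r\ge N^{-1/(d+2)}=N^{2/(d(d+2))}\ell.$$
For a small constant $\kappa>0$, take
$$F(x)=\kappa r^2\chi(x)\sin(x_1/r)\,e_1,\qquad f=\operatorname{div}F=\kappa r\chi(x)\cos(x_1/r)+O(r^2). \tag{4}$$
Then $\|\nabla^jF\|_\infty\le C\kappa\varepsilon\ell r^{-j}$ for $j\le2$. For small $\kappa$, condition (2) holds and $f$ is 1-Lipschitz. Also $f(0)=\kappa r$ and $\int|f|\ge cr$.

Apply Theorem 3.1 with exponent $2/(d(d+2))$, $b=1/10$, $\eta=3/4-f$ and $\eta'\equiv3/4$. Take $T=\Lambda=\mathrm{id}$. Both laws belong to $\mathcal P$. The map $\Phi$ is $L$-bi-Lipschitz because $1-\varepsilon=1/L$ and $1+\varepsilon\le L$. As $\ell=o(r)$, inequality (3) gives $\max(e_A,e_B)\ge cr$. ∎

### B.3 Large Distortion and Smooth Class Probabilities

We prove Theorem 2.2. Its case $L_0=2$, $q=1$ completes the lower bound of Theorem 2.1.

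Set $\varepsilon=\min\{1-1/L_0,\,1/2\}$ and $m=L/L_0\ge1$. For a small constant $\kappa>0$, put
$$\Lambda=\operatorname{diag}(m,m^{-1},\dots,m^{-1}),\qquad r=\sqrt\ell/m,\qquad s=\kappa m\sqrt\ell.$$
Then
$$s\le\kappa N^{-\gamma},\qquad N^\gamma\ell\le r\le\sqrt\ell,\qquad sr=\kappa\ell,\qquad s/(rm^2)=\kappa.$$

**The embeddings.** Let $R_\theta$ be the rotation by $\theta$ in the $(x_2,x_3)$-plane. Define
$$T(x)=R_{\theta(x)}x,\qquad\theta(x)=s\chi(x)\cos(x_1/r).$$
The angle $\theta$ is constant on each orbit of these rotations. So $T$ preserves volume and $T^{-1}(x)=R_{-\theta(x)}x$. Outside $B(0,1/3)$, the map $T$ is the identity.

The matrix $\nabla T-I$ has zero first row. Its first column is $O(s/r)$ and its other entries are $O(s)$. Conjugation by $\Lambda$ divides that column by $m^2$ and preserves the other entries. Hence, for small $\kappa$,
$$\operatorname{Lip}(\Lambda T\Lambda^{-1}-\mathrm{id})\le C(s+\kappa)\le\varepsilon.$$
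Thus $\Lambda T\Lambda^{-1}$ is $L_0$-bi-Lipschitz, as is any $\Phi$ from Theorem 3.1 with this $\varepsilon$. Since $\Lambda$ is $m$-bi-Lipschitz, both $\Lambda T=(\Lambda T\Lambda^{-1})\Lambda$ and $\Lambda\Phi$ are $L$-bi-Lipschitz.

**The distributions.** Let $\eta_A(x)=3/4+x_2/4$ and $\eta'=\eta_A\circ T^{-1}$, so that Scenario A has law $P_{\eta_A}\in\mathcal P$. We have $\eta'(x)=\eta_A(x)+w(x,x_1/r)$, where
$$w(x,t)=\eta_A\bigl(R_{-s\chi(x)\cos t}\,x\bigr)-\eta_A(x)=\tfrac s4\chi(x)\,x_3\cos t+O(s^2).$$
The function $w$ is smooth, $2\pi$-periodic in $t$, and zero for $x\notin\operatorname{supp}\chi$. Each of its derivatives is $O(s)$. Its mean $\bar w(x)$ over $t$ is $O(s^2)$.

We now write the oscillating part of $\eta'$ as a divergence. Put $w_0=w-\bar w$, and let $w_j$ be the mean-zero periodic antiderivative of $w_{j-1}$ in $t$. With $\partial_1$ acting on the argument $x$, define
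$$F(x)=e_1\sum_{j=1}^q(-1)^{j-1}r^j\,(\partial_1^{j-1}w_j)(x,x_1/r).$$
Then $\|\nabla^jF\|_\infty\le Csr^{1-j}=C\kappa\ell r^{-j}$ for $j\le2$, so (2) holds for small $\kappa$. The divergence telescopes:
$$\operatorname{div}F=\bigl[w_0-(-r)^q\partial_1^qw_q\bigr](x,x_1/r).$$
Consequently
$$\eta:=\eta'-\operatorname{div}F=\eta_A+\bar w+(-r)^q(\partial_1^qw_q)(x,x_1/r),$$
and $\|\eta-\eta_A\|_{C^q}\le Cs\le CN^{-\gamma}$. For large $N$, the function $\eta$ is 1-Lipschitz, and Theorem 3.1 applies with $b=1/10$.

Finally,
$$\int|\operatorname{div}F|\ge\frac s4\int\chi(x)\,|x_3\cos(x_1/r)|\,dx-C(s^2+sr)\ge cs.$$
Since $\ell=o(s)$, inequality (3) gives $\max(e_A,e_B)\ge cs\ge c'LN^{-1/(2d)}$. ∎

All class probabilities in Section B exceed $1/2$, so $\mathcal R^*=1-\eta$. The lower bounds therefore also hold for estimating $\mathcal R^*$.

## C Upper Bounds

The map $t\mapsto\min\{t,1-t\}$ is 1-Lipschitz, so it suffices to estimate $\eta$. Section C.1 covers $L\ge2$ in Theorem 2.1, and Section C.2 covers $L\le2$.

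### C.1 Lipschitz Least Squares

Let $\hat g$ minimize $\sum_i(Y_i-g(\varphi(X_i)))^2$ over $L$-Lipschitz functions $g$ from the embedding space to $[0,1]$. The fitted values are unique. We extend them by McShane's formula and clip to $[0,1]$.

The function $\eta\circ\varphi^{-1}$ extends to a competitor. Hence $\hat\eta=\hat g\circ\varphi$ has empirical loss at most that of $\eta$. Both $\hat\eta$ and $\eta$ are $L^2$-Lipschitz on $\Omega$.

Identify $(x,y)$ with $x+2ye_1\in\mathbb R^d$. For every $L^2$-Lipschitz $f\colon\Omega\to[0,1]$, the loss $(y-f(x))^2$ is then $2L^2$-Lipschitz. If $P_N$ denotes the empirical law of $\mathcal D$, we obtain
$$\int(\hat\eta-\eta)^2p\,dx\le(P-P_N)\bigl[(y-\hat\eta)^2-(y-\eta)^2\bigr]\le4L^2\,W_1(P_N,P).$$
For laws on a fixed bounded subset of $\mathbb R^d$ with $d\ge3$, we have $\mathbb EW_1(P_N,P)\le CN^{-1/d}$ by [12, Theorem 1]. Jensen's inequality gives $\mathbb E|\hat\eta(X)-\eta(X)|\le CLN^{-1/(2d)}$. ∎

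### C.2 The Kernel Head

Fix $L_1$, let $1\le L\le L_1$, and in this subsection write $\epsilon=L-1$. We show that for $\ell\le h\le1/(2L_1)$ and every $x\in\Omega$, the estimator (1) with bandwidth $h$ satisfies
$$\mathbb E|\hat\eta(x)-\eta(x)|\le C\Bigl(h+(Nh^d)^{-1/2}+\frac{\epsilon\ell}{h}\Bigr). \tag{5}$$
For $h=\delta_N(L)$, each of the three terms in parentheses is at most $h$.

*Proof of (5).* Let $\mathcal W$ be the class of weights $w$ in (1), as $\varphi$ ranges over all $L$-bi-Lipschitz maps. Each $w$ vanishes outside $B(x,L_1h)\cap\Omega$, which lies in a cube $Q\subset\Omega$ of side $2L_1h$. Also $w\ge1/2$ on $B(x,h/(2L_1))\cap\Omega$. With $n=Nh^d$, this gives $N\,\mathbb Ew(X)\ge c_1n$ for every $w\in\mathcal W$.

For $\xi=1$ and for $\xi=Y-\eta(X)$, put
$$\Delta_\xi=\sup_{w\in\mathcal W}\Bigl|\sum_iw(X_i)\xi_i-N\,\mathbb E[w(X)\xi]\Bigr|.$$
Symmetrize and condition on the data, and let $M$ be the number of points in $Q$. By Dudley's truncated entropy bound [11], the conditional Rademacher expectation is at most
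$$C\Bigl(\sqrt M+\alpha M+\sqrt M\int_\alpha^\infty\sqrt{\log\mathcal N(t)}\,dt\Bigr)\qquad\text{for every }\alpha>0,$$
where $\mathcal N(t)$ is the sup-norm covering number of $\mathcal W$.

By Lemma C.1 below, $\log\mathcal N(t)\le C(\epsilon/t)^d$. As $d\ge3$, the choice $\alpha=\epsilon M^{-1/d}$ gives the bound $C(\sqrt M+\epsilon M^{1-1/d})$. This bound is immediate if $M=0$, or if $\epsilon=0$, when $\mathcal W$ is a singleton. Since $\mathbb EM\le Cn$, Jensen's inequality yields
$$\mathbb E\Delta_\xi\le C\bigl(\sqrt n+\epsilon n^{1-1/d}\bigr).$$

Let $\Delta$ be the sum of the two suprema. If $\Delta\le c_1n/2$, the denominator in (1) is at least $c_1n/2$, and
$$|\hat\eta(x)-\eta(x)|\le L_1h+\frac{2\Delta}{c_1n}.$$
Otherwise this inequality is trivial, because its right side exceeds 1. Taking expectations proves (5). ∎

For an embedding independent of $\mathcal D$, conditioning on it replaces $\mathcal W$ by a singleton. The last term of (5) then disappears, which gives the rate $N^{-1/(d+2)}$ quoted in Section 2.2.

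**Lemma C.1.** *For all $t>0$, $\log\mathcal N(t)\le C(\epsilon/t)^d$.*

*Proof.* We first show that on a cube of side $s$, an $L$-bi-Lipschitz map is within $C_1\epsilon s$ of a Euclidean isometry. Rescale and translate so that the cube is $[0,1]^d$ and $\varphi(0)=0$. Polarization gives
$$\langle\varphi(u),\varphi(v)\rangle=\langle u,v\rangle+O(\epsilon).$$
The matrix $A$ with columns $\varphi(e_i)$ thus satisfies $A^\top A=I+O(\epsilon)$ and $A^\top\varphi(u)=u+O(\epsilon)$. By polar decomposition, $A$ is within $O(\epsilon)$ of an orthogonal matrix $R$. Hence $\varphi(u)=Ru+O(\epsilon)$.

Composing $\varphi$ with an isometry does not change $w$. We may therefore assume $\|\varphi-\mathrm{id}\|_\infty\le C_1\epsilon s_0$ on $Q$, where $s_0$ is the side of $Q$. Put $s_j=2^{-j}s_0$. We partition these maps into classes of sup-norm diameter at most $3C_1\epsilon s_j$, by induction on $j$. For $j=0$, one class suffices.

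Consider a class at level $j$ and a dyadic subcube of side $s_{j+1}$. On the subcube, approximate each map by an isometry to within $C_1\epsilon s_{j+1}$. These approximants form a set of diameter at most $8C_1\epsilon s_{j+1}$ in the space of affine maps, equipped with the sup norm on the subcube. That space has dimension $d(d+1)$. So the approximants split into at most $C_d$ groups of diameter at most $C_1\epsilon s_{j+1}$.

Recording the group on each of the $2^{(j+1)d}$ subcubes gives classes of diameter at most $3C_1\epsilon s_{j+1}$. Thus there are at most $\exp(C2^{jd})$ classes at level $j$.

Two maps at distance $\tau$ on $Q$ give weights at distance at most $2\tau/h$. Each class at level $j$ therefore gives a set of weights of diameter at most $C\epsilon2^{-j}$, which proves the lemma. ∎

## D Classification with a Reject Option

*Proof of Theorem 4.1.* By (5), the head (1) satisfies $\mathbb E|\hat\eta(x)-\eta(x)|\le C_2N^{-1/(2d)}$ at every $x$.

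For the upper bound in (a), choose the action with the smallest estimated cost among $\hat\eta(x)$, $1-\hat\eta(x)$ and $\lambda$. Its excess cost is at most $2|\hat\eta(x)-\eta(x)|$.

For (b), put $t=C_2N^{-1/(2d)}/\beta$ and accept when
$$\min\{\hat\eta(x),1-\hat\eta(x)\}+t\le\lambda.$$
Accepting when $\mathcal R^*(x)>\lambda$ requires $|\hat\eta(x)-\eta(x)|>t$, and so does rejecting when $\mathcal R^*(x)\le\lambda-2t$. By Markov's inequality, this event has probability at most $\beta$.

For the lower bounds, put $\varepsilon=\min\{1-1/L,\,1/2\}$ and $r=\sqrt{\varepsilon\ell}$. Then $r\ge N^{1/(4d)}\ell$ for large $N$. Take $F$ and $f$ from (4), with $\kappa$ small enough for Theorem 3.1 with exponent $1/(4d)$ and $b=\lambda/2$. Set
$$\eta'\equiv1-\lambda+\kappa r/2,\qquad\eta=\eta'-f.$$
Consider the scenarios of Section B.1 with $T=\Lambda=\mathrm{id}$. For large $N$, the Bayes risk at the origin is $\lambda-\kappa r/2$ in A and $\lambda+\kappa r/2$ in B.

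Both embeddings fix the origin. Hence the acceptance probabilities $\pi_A,\pi_B$ of any head at $x=0$ differ by at most $1/N$. The two excess risks sum to at least
$$\frac{\kappa r}{2}(1-\pi_A+\pi_B)\ge\frac{\kappa r}{2}\Bigl(1-\frac1N\Bigr),$$
which proves the lower bound in (a). A head of level $\beta$ has $\pi_B\le\beta$, and so $\pi_A\le\beta+1/N$. This is (c), with $c=\kappa\sqrt\varepsilon/2$. ∎
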